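\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\U}{\mathbb{U}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\All}{\mathrm{All}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The semijoin algebra and\\ the guarded fragment with counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  With only equalities in its semijoin conditions, the semijoin algebra is known to match the guarded fragment of first-order logic. A single nonequality destroys this match. We show that bounded counting restores it. Give weight $p+q$ to a semijoin that asks for at least $p$ partners under a conjunction of equalities and $q$ nonequalities. For every $t\geq1$, the algebra with semijoins of weight at most $t$ is equivalent, on guarded tuples, to the guarded fragment that counts the values of one variable up to $t$. The known theorem is the case $t=1$. Hence, when equality is the only built-in predicate, the full semijoin algebra over relations of arity at most $s$ translates into the guarded fragment with counting up to $s^2+1$. Neither threshold can be lowered in general. We also give a game for each $t$, and show that finite satisfiability of the semijoin algebra with nonequalities is NEXPTIME-complete for relations of arity at most two.
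\end{abstract}

\section{Introduction}

A semijoin filters one relation by testing each of its tuples for a partner in another relation. It never produces more tuples than it receives, and it underlies the efficient evaluation of acyclic queries~\cite{Yan81}. Together with selection, projection, union and difference, it generates the semijoin algebra (SA).

Leinders, Tyszkiewicz and Van den Bussche~\cite{LTV} identified the logic behind the part $\SA^=$ of this algebra in which semijoin conditions are conjunctions of equalities. It is the guarded fragment (GF) of Andr\'eka, N\'emeti and van Benthem~\cite{ANvB98}. The journal version, written with Marx~\cite{LMTV05}, extends the correspondence to fixed points. Nonequalities, however, lead out of GF\@. For the algebra $\SA^{\neq}$ that admits them, \cite{LTV} provides an Ehrenfeucht-Fra\"{\i}ss\'e game and an undecidability theorem, but no translation into a guarded logic. The obstacle shows in the query that asks for the tuples of $R$ that are disjoint from some tuple of $S$: it compares values that need not occur together in any tuple of the database.

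We will show that each nonequality can be traded for one unit of counting. Let $\SA_t$ be the algebra in which a semijoin may ask for at least $p$ partners under a conjunction of equalities and $q$ nonequalities, provided that $p+q\leq t$. Let $\GF_t$ be the guarded fragment in which the values of one variable can be counted up to $t$. Our main result, Theorem~\ref{thm:main}, says that $\SA_t$ and $\GF_t$ have the same expressive power on guarded tuples, that is, on projections of database tuples. This holds for every $t\geq1$ and all arities. For $t=1$ it is the correspondence of~\cite{LTV}.

For ordinary semijoins, it follows that one nonequality per condition gives exactly $\GF_2$, and that $\SA^{\neq}$ over relations of arity at most $s$ is contained in $\GF_{s^2+1}$. We will characterize the discerning power of $\SA_t$ by a game. The game shows that, over two $s$-ary relations, the threshold $s^2+1$ is optimal and each further nonequality, up to $s^2$, adds expressive power. We will also see that finite satisfiability of $\SA^{\neq}$ is NEXPTIME-complete for arity at most two. These results assume that equality is the only built-in predicate. In the last section we determine for which finite sets of built-in predicates, not usable as guards, a translation into guarded counting exists.

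Nonequalities in acyclic conjunctive queries have been studied by Papadimitriou and Yannakakis~\cite{PY99}, Durand and Grandjean~\cite{DG06}, and Koutris, Milo, Roy and Suciu~\cite{KMRS}. These works give evaluation algorithms, whereas we need definitions inside a guarded logic. Scheidt and Schweikardt~\cite{SS} characterize, by color refinement and by a game, when two structures agree on a guarded logic that counts whole tuples with no bound on the thresholds. Our concern is a single translation that works on all databases, with the least threshold. For unary relations, our result comes down to the familiar link between the difference modality~\cite{dR92} and counting to two.

The proof splits a relation into pieces of two kinds. Some can be counted exactly, and there inclusion--exclusion applies. The others are so spread out, away from a fixed set of columns, that a few nonequalities cannot exhaust them. This alternative goes back to the sunflower lemma~\cite{ER60} and to kernels for the hitting set problem, which Chen, Flum and Huang~\cite{CFH17} expressed in first-order logic with built-in arithmetic. Splitting a relation by degrees is also a known device; see~\cite{ANSTV07}. What we add is a decomposition that can be defined with guards and without ever counting beyond $t$, whatever the arity.

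\section{Preliminaries}

In this section, we define the algebras and logics to be compared.

Data values come from an infinite set $\U$. A schema is a finite nonempty set of relation names with positive arities, and $s$ always denotes the largest of these arities. A database $D$ gives each name $R$ a finite relation $D(R)$ over $\U$. It is nonempty if one of these relations is. Until Section~\ref{sec:order}, equality is the only built-in predicate. We write $[n]$ for $\{1,\ldots,n\}$.

\begin{definition}[Semijoin algebras]
  Expressions are built from relation names by the following operators.
  \begin{enumerate}
  \item Union and difference of two expressions of the same arity.
  \item Selection $\sigma_\theta$, for a quantifier-free formula $\theta$ over equality.
  \item Projection $\pi_{i_1,\ldots,i_k}$ onto a possibly empty list of distinct columns.
  \item The \emph{counting semijoin} $E_1\ltimes^{\geq p}_\theta E_2$, for $p\geq1$ and a quantifier-free formula $\theta(\bar x,\bar y)$ over equality. A \emph{partner} of $\bar a$ is a tuple $\bar b\in E_2$ such that $\theta(\bar a,\bar b)$ holds. The result consists of the tuples of $E_1$ with at least $p$ partners. For $p=1$ this is the \emph{ordinary} semijoin $E_1\ltimes_\theta E_2$.
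  \end{enumerate}
  A semijoin is \emph{conjunctive} if $\theta$ is a possibly empty conjunction of literals $x_i=y_j$ and $x_i\neq y_j$. If $q$ of these are nonequalities, its \emph{weight} is $p+q$. The algebra $\SA_t$ allows the conjunctive semijoins of weight at most $t$. The algebra $\SA^{\neq q}$ allows the ordinary conjunctive semijoins with at most $q$ nonequalities. The algebra $\SA^{\neq}$ allows all ordinary semijoins.
\end{definition}

Projections may reorder columns, as they do in the proof of~\cite[Theorem~6]{LTV}. We have $\SA_1=\SA^{\neq0}=\SA^=$ and $\SA^{\neq q}\subseteq\SA_{q+1}$.

The \emph{tuple space} $T_D$ consists of all projections of tuples of $D$; its members are the \emph{guarded tuples}. For $0\leq k\leq s$, its $k$-tuples are defined by the union $\All_k$ of all $k$-ary projections of relation names. An immediate induction shows that every expression $E$ has arity at most $s$ and satisfies $E(D)\subseteq T_D$ (compare~\cite[Lemma~3]{LTV}).

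\begin{definition}[Guarded fragment with counting, $\GF_t$]
  Let $t\geq1$.
  \begin{enumerate}
  \item Relational atoms and equalities between variables belong to $\GF_t$.
  \item $\GF_t$ is closed under $\lnot$ and $\lor$. Other connectives are abbreviations.
  \item Let $\varphi\in\GF_t$, and let $\alpha$ be a relational atom containing all free variables of $\varphi$. Then $\GF_t$ contains
  \[
    \exists\bar z\,(\alpha\land\varphi)
    \qquad\text{and}\qquad
    \exists^{\geq p}y\,\exists\bar z\,(\alpha\land\varphi)\quad(1\leq p\leq t),
  \]
  where the quantified variables are distinct variables of $\alpha$, and $\bar z$ may be empty.
  \end{enumerate}
  The last formula says that at least $p$ values of $y$ satisfy $\exists\bar z\,(\alpha\land\varphi)$.
\end{definition}

Thus $\GF_1$ is GF\@. Equalities as guards would add nothing over the active domain, since they can be replaced by a substitution or by a disjunction over relational guards. Writing $\varphi(x_1,\ldots,x_k)$ means that no other variables are free in $\varphi$.

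\section{Eliminating nonequalities}
\label{sec:elim}

In this section, we rewrite $\SA_t$ into a small set of operators that have direct counterparts in $\GF_t$.

\begin{definition}[Basic expression]
  A \emph{$t$-basic} expression is built from relation names by union, difference, selection, permutation of columns, and the following two operators.
  \begin{enumerate}
  \item The \emph{test} $\{\bar a\in E_1\mid(a_{i_1},\ldots,a_{i_m})\in E_2\}$, where indices may repeat.
  \item The \emph{counting projection}, for $1\leq p\leq t$:
  \[
    \gamma^p(E):=\{\bar c\mid(\bar c,v)\in E\text{ for at least $p$ values }v\}.
  \]
  \end{enumerate}
  The \emph{size} of one or more expressions is the number of their distinct subexpressions.
\end{definition}

Both operators are available in $\SA_t$. A test is a semijoin of weight one, and for $E$ of arity $m+1$,
\[
  \gamma^p(E)=\pi_{1,\ldots,m}(E)\ltimes^{\geq p}_{x_1=y_1\land\cdots\land x_m=y_m}E .
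\]
In the other direction, a projection is a permutation followed by applications of $\gamma^1$.

Conjunctive semijoins have a normal form. If the condition contains $x_i=y_h$, replace $y_h$ by $x_i$ in all other literals that mention $y_h$, and move these literals into a selection on the left operand. After permuting the columns of the right operand, we are left with a condition
\begin{equation}\label{eq:nf}
  \bigwedge_{h=1}^m x_{i_h}=y_h\ \land\bigwedge_{(i,j)\in\Gamma}x_i\neq y_{m+j},
\end{equation}
where $\Gamma\subseteq[s]\times[n]$ and the right operand has arity $m+n$. The weight has not increased. In particular, a semijoin of weight one is a combination of a selection, a projection and a test. We may therefore use all operators of $\SA^=$ in basic expressions.

For the rest of this section, fix $t\geq2$. A relation constructed from some input relations is \emph{definable} if it is obtained from them by a $t$-basic expression that does not depend on their contents. A function $f\colon\U^m\to\{0,\ldots,M\}$, with $M$ independent of the contents too, is definable if its level sets $f^{-1}(1),\ldots,f^{-1}(M)$ are. If $f$ and $g$ are definable and bounded by $M$, then $f+g$ is definable with $O(M^2)$ further operations, and so is $f-g$ when $f\geq g$. Indeed, each set on which $(f,g)$ takes a given value other than $(0,0)$ is obtained from the level sets by union, intersection and difference.

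\begin{definition}[Thin and thick]
  Let $H\subseteq\U^n$ be finite.
  \begin{enumerate}
  \item $H$ is \emph{thin} for an ordering $j_1,\ldots,j_n$ of its columns if, for each $h\in[n]$, tuples of $H$ that agree in columns $j_1,\ldots,j_{h-1}$ show fewer than $t$ different values in column $j_h$.
  \item A tuple $\bar b$ \emph{avoids} $Z\subseteq[n]\times\U$ if $b_j\neq v$ for all $(j,v)\in Z$. We call $H$ \emph{thick} if every $Z$ with $|Z|<t$ is avoided by at least $t-|Z|$ tuples of $H$.
  \item For $C\subsetneq[n]$, we call $H$ \emph{$C$-thick} if, for every $\bar b\in H$, the tuples of $H$ that agree with $\bar b$ on $C$ form a thick relation on the columns outside $C$.
  \end{enumerate}
  The \emph{degree} of $(j,v)$ in $H$ is the number of tuples $\bar b\in H$ with $b_j=v$.
\end{definition}

A thin relation has at most $t^n$ tuples, and its subsets are thin. Supersets of thick relations are thick, so unions of $C$-thick relations are $C$-thick. The empty relation is $C$-thick.

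\begin{lemma}\label{lem:thick}
  Let $d\geq1$. If all degrees in $H$ are at most $d$ and $|H|\geq td$, then $H$ is thick.
\end{lemma}
\begin{proof}
  At most $|Z|d$ tuples fail to avoid $Z$, so at least $(t-|Z|)d$ avoid it.
\end{proof}

The equalities in~\eqref{eq:nf} require these notions with parameters. Divide the columns of $G\subseteq\U^{m+n}$ into $m$ \emph{parameter} columns and $n$ \emph{free} columns, and number the free ones by $[n]$. The \emph{fibres} of $G$ are the relations $G_{\bar c}:=\{\bar b\mid(\bar c,\bar b)\in G\}$. We call $G$ thin, or $C$-thick, if all its fibres are, with the same ordering or the same $C$. A thin relation stays thin, for the induced ordering, when some free columns are turned into parameters.

\begin{lemma}\label{lem:count}
  For relations $G$ with $n$ free columns that are thin for a given ordering, the function $\bar c\mapsto|G_{\bar c}|$ is definable in size $t^{O(n)}$.
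\end{lemma}
\begin{proof}
  We use induction on $n$. For $n=0$, the function is the indicator of $G$. For $n>0$, turn the first column of the ordering into a parameter. The function $g(\bar c,v):=|G_{\bar c,v}|$ is then definable, and bounded by $t^{n-1}$. For $e\geq1$, let $f_e(\bar c)$ be the number of values $v$ with $g(\bar c,v)=e$. By thinness $f_e<t$, and
  \[
    f_e^{-1}(i)=\gamma^i\big(g^{-1}(e)\big)-\gamma^{i+1}\big(g^{-1}(e)\big)
    \qquad(1\leq i<t).
  \]
  Hence $|G_{\bar c}|=\sum_e e\,f_e(\bar c)$ is definable. The sum has at most $t^{n-1}$ terms and is bounded by $t^n$, which gives the size.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:split}
  Every relation $G$ with $n$ free columns has a definable partition into possibly empty pieces $P_1,\ldots,P_N$ and $K_C$, for $C\subsetneq[n]$, such that
  \begin{enumerate}
  \item each $P_l$ is thin, for an ordering that does not depend on $G$;
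  \item each $K_C$ is $C$-thick;
  \item each fibre of $P_1\cup\cdots\cup P_N$ has at most $t^n$ tuples.
  \end{enumerate}
  The number $N=N_n$ and the size of the definition are $t^{O(n^2)}$.
\end{lemma}
\begin{proof}
  We use induction on $n$, for any number of parameters. For $n=0$, take $P_1=G$. Let $n>0$ and $M:=t^{n-1}$. We keep a remainder $H$, initially $G$, and move its tuples into the pieces, which are initially empty. This happens in three stages.

  \emph{Stage 1: bounding the degrees.} For $j=1,\ldots,n$ in turn, apply the induction hypothesis to the current $H$, with column $j$ as an additional parameter. A resulting piece that is $C'$-thick, where $C'\subsetneq[n]-\{j\}$, is $(C'\cup\{j\})$-thick when column $j$ is regarded as free again. Move it from $H$ to $K_{C'\cup\{j\}}$. The resulting thin pieces $P^j_1,\ldots,P^j_{N_{n-1}}$ stay in $H$.

  Since $H$ only shrinks, the following holds from the end of this stage on.
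  \begin{itemize}
  \item[(a)] All degrees in all fibres of $H$ are at most $M$. This is property~3 for $n-1$.
  \item[(b)] For each $j$, the degree of $(j,v)$ in $H_{\bar c}$ is a definable function of $(\bar c,v)$, as long as $H$ is definable. Indeed, the relations $H\cap P^j_l$ partition $H$ and are thin when column $j$ is a parameter. Apply Lemma~\ref{lem:count} to each of them and add.
  \end{itemize}

  \emph{Stage 2: removing the largest degrees.} We run rounds $d=M,M-1,\ldots,1$, each consisting of steps $j=1,\ldots,n$. In step $j$ of round $d$, remove from $H$ the relation
  \[
    Q:=\{(\bar c,\bar b)\in H\mid(j,b_j)\text{ has degree exactly $d$ in }H_{\bar c}\},
  \]
  which is definable by~(b). Throughout round $d$, all degrees in the fibres of $H$ are at most $d$. For $d=M$ this is~(a). It passes to the next round because step $j$ leaves only degrees below $d$ in column $j$, and degrees never grow. In particular, $H$ is empty after the last round.

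  Each removed relation $Q$ is distributed as follows. Project it onto the parameters and column $j$, and apply $\gamma^t$. This identifies the fibres of $Q$ in which column $j$ takes at least $t$ values. Such a fibre has at least $td$ tuples and all its degrees are at most $d$, so it is thick by Lemma~\ref{lem:thick}. Add these fibres to $K_\emptyset$, and let $Q'$ consist of the other fibres. Each relation $Q'\cap P^j_l$ is thin for the ordering that starts with $j$ and continues with the ordering of $P^j_l$. Over all $d$, $j$ and $l$, we obtain $N_n:=nMN_{n-1}$ thin pieces.

  \emph{Stage 3: restoring property 3.} Let $P$ be the union of these disjoint thin pieces. By Lemma~\ref{lem:count} and addition, $\bar c\mapsto|P_{\bar c}|$ is definable. If $|P_{\bar c}|\geq t^n=tM$, then $P_{\bar c}$ is thick by~(a) and Lemma~\ref{lem:thick}. Move all such fibres to $K_\emptyset$. What is left of the thin pieces is $P_1,\ldots,P_N$.

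  Each $K_C$ is a union of $C$-thick relations, so all three properties hold. As $t\geq2$, we have $N_n\leq n!\,t^{n^2}=t^{O(n^2)}$. The construction uses $n$ copies of the construction for $n-1$, and a number of further operations that is polynomial in $N_nt^n$. Its size is therefore $t^{O(n^2)}$ as well.
\end{proof}

\begin{proposition}\label{prop:elim}
  Let $F$ and $G$ have arity at most $s$. Every conjunctive semijoin $F\ltimes^{\geq p}_\theta G$ of weight at most $t$ is definable from $F$ and $G$ in size $t^{O(s^2)}$.
\end{proposition}
\begin{proof}
  We may assume that $\theta$ has the form~\eqref{eq:nf}, with $p+|\Gamma|\leq t$. Regard the first $m$ columns of $G$ as parameters, and put $\bar c(\bar a):=(a_{i_1},\ldots,a_{i_m})$. We use induction on the number $n$ of free columns. Partition $G$ by Lemma~\ref{lem:split}.

  Consider a thin piece $P$. By inclusion--exclusion, the number of partners of $\bar a\in F$ in $P$ is $\sum_{\Delta\subseteq\Gamma}(-1)^{|\Delta|}f_\Delta(\bar a)$, where
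  \[
    f_\Delta(\bar a):=\big|\{\bar b\in P_{\bar c(\bar a)}\mid b_j=a_i\text{ for all }(i,j)\in\Delta\}\big|.
  \]
  Put $f_\Delta:=0$ outside $F$. To define $f_\Delta$, turn the free columns mentioned in $\Delta$ into parameters. Then $P$ is still thin, so the function $g$ that gives the sizes of the new fibres is definable by Lemma~\ref{lem:count}. For $e\geq1$, the set $f_\Delta^{-1}(e)$ is the ordinary semijoin of $F$ with $g^{-1}(e)$, under the equalities of $\theta$ and those prescribed by $\Delta$. So $f_\Delta$ is definable. Add the terms with $|\Delta|$ even, subtract the sum of the others, and sum over the thin pieces. This defines the total number $w(\bar a)$ of partners that $\bar a\in F$ has in the thin pieces.

  Now consider a piece $K_C$; there is none if $n=0$. Let $K'_C$ be its projection onto the parameters and the columns in $C$. Let $\theta_C$ be $\theta$ without the nonequalities on free columns outside $C$, renumbered accordingly. The semijoin
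  \[
    F_C:=F\ltimes_{\theta_C}K'_C
  \]
  has weight at most $t$ and only $|C|<n$ free columns, so it is definable by induction. A tuple $\bar a\in F-F_C$ has no partner in $K_C$. If $\bar a\in F_C$, choose a partner in $K'_C$. Its extensions in $K_C$ form a thick relation on the remaining columns. The omitted nonequalities require us to avoid at most $|\Gamma|$ pairs $(j,a_i)$, so $\bar a$ has at least $t-|\Gamma|\geq p$ partners in $K_C$. Consequently,
  \[
    F\ltimes^{\geq p}_\theta G=\{\bar a\in F\mid w(\bar a)\geq p\}\ \cup\bigcup_{C\subsetneq[n]}F_C .
  \]

  The recursion has depth at most $s$ and branches at most $2^s$ times at each level. Since $|\Gamma|\leq s^2$, each call contributes $t^{O(s^2)}$ operations. The total is $t^{O(s^2)}$.
\end{proof}

Replacing every semijoin in this way, we obtain:

\begin{corollary}\label{cor:basic}
  For every $t\geq1$, each $\SA_t$ expression can be effectively rewritten as a $t$-basic expression. For $t\geq2$, the size grows by a factor of at most $t^{O(s^2)}$.
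\end{corollary}

\section{Semijoin algebra versus guarded counting}

We can now prove the main theorem. For $t=1$, its two parts give Theorems~4 and~6 of~\cite{LTV}. With Corollary~\ref{cor:basic} at hand, the inductions follow the pattern of the proofs given there.

\begin{theorem}\label{thm:main}
  For every schema and every $t\geq1$, the following hold effectively.
  \begin{enumerate}
  \item Each $k$-ary $\SA_t$ expression $E$ has a $\GF_t$ formula $\varphi_E(x_1,\ldots,x_k)$ with $E(D)=\{\bar a\in\U^k\mid D\models\varphi_E(\bar a)\}$ for all databases $D$.
  \item If $\varphi(x_1,\ldots,x_k)$ is a $\GF_t$ formula and $F$ is a $k$-ary $\SA_t$ expression, then the query $F[\varphi]:=\{\bar a\in F\mid\varphi(\bar a)\}$ is expressible in $\SA_t$.
  \end{enumerate}
  Thus $\SA_t$ and $\GF_t$ define the same sets of guarded tuples. In particular, they express the same Boolean queries on nonempty databases.
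\end{theorem}
\begin{proof}
  For part~1, we may assume that $E$ is $t$-basic, and use structural induction.
  \begin{itemize}
  \item A relation name becomes an atom. Union, difference and selection become Boolean combinations, and a permutation renames variables.
  \item A test becomes $\varphi_{E_1}(\bar x)\land\varphi_{E_2}(x_{i_1},\ldots,x_{i_m})$, with bound variables renamed where necessary.
  \item Let $E=\gamma^p(E_1)$. List as $\alpha_1,\ldots,\alpha_r$ the relational atoms in which each of $x_1,\ldots,x_k,y$ occurs exactly once, the other positions of $\alpha_l$ being filled by distinct fresh variables $\bar z_l$. Every tuple of $E_1$ is guarded, so it satisfies one of the GF formulas $\beta_l:=\exists\bar z_l\,\alpha_l$. We count it under the first one that it satisfies. That is, with $\psi_l:=\varphi_{E_1}(\bar x,y)\land\bigwedge_{l'<l}\lnot\beta_{l'}$, we take
  \[
    \varphi_E:=\bigvee_{p_1+\cdots+p_r=p}\ \bigwedge_{l:\,p_l>0}
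    \exists^{\geq p_l}y\,\exists\bar z_l\,(\alpha_l\land\psi_l),
  \]
  where the $p_l$ range over the nonnegative integers.
  \end{itemize}

  For part~2, we use induction on $\varphi$, for all $F$ simultaneously.
  \begin{itemize}
  \item A relational atom gives a test on $F$, and an equality gives a selection.
  \item $F[\lnot\psi]=F-F[\psi]$ and $F[\psi\lor\chi]=F[\psi]\cup F[\chi]$.
  \item Let $\varphi=\exists^{\geq p}y\,\exists\bar z\,(\alpha\land\psi)$, and let $x_{i_1},\ldots,x_{i_m},y,\bar z$ be the distinct variables of $\alpha$. A selection and a projection give an expression $F_\alpha$ for the assignments to this list that satisfy $\alpha$. Then
  \[
    F[\varphi]=\big\{\bar a\in F\mid(a_{i_1},\ldots,a_{i_m})\in
    \gamma^p\big(\pi_{1,\ldots,m+1}(F_\alpha[\psi])\big)\big\}.
  \]
  For $\exists\bar z\,(\alpha\land\psi)$, there is no $y$, and we test against $\pi_{1,\ldots,m}(F_\alpha[\psi])$.
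  \end{itemize}
  For the last two statements, take $F=\All_k$, and note that the empty tuple is guarded in every nonempty database.
\end{proof}

For ordinary semijoins, this gives:

\begin{corollary}\label{cor:ordinary}
  Over every schema of maximal arity $s$:
  \begin{enumerate}
  \item $\SA^{\neq q}$ translates into $\GF_{q+1}$;
  \item $\SA^{\neq}$ is equivalent to $\SA^{\neq s^2}$ and translates into $\GF_{s^2+1}$;
  \item $\SA^{\neq1}$ and $\GF_2$ define the same sets of guarded tuples.
  \end{enumerate}
\end{corollary}
\begin{proof}
  The first item holds because $\SA^{\neq q}\subseteq\SA_{q+1}$. For the second, write each condition in disjunctive normal form and distribute the semijoin over the disjuncts. Literals that concern only one operand become selections, and at most $s^2$ different literals $x_i\neq y_j$ remain. For the third, it suffices to express $\gamma^2$ in $\SA^{\neq1}$:
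  \[
    \gamma^2(E)=\pi_{1,\ldots,m}\big(E\ltimes_{x_1=y_1\land\cdots\land x_m=y_m\land x_{m+1}\neq y_{m+1}}E\big).\qedhere
  \]
\end{proof}

For $t\geq3$, counting semijoins cannot in general be omitted from part~2 of Theorem~\ref{thm:main}, since $\SA^{\neq}$ cannot say that a unary relation has at least three elements~\cite{LTV04}.

An expression is \emph{satisfiable} if its result is nonempty on some finite database. For $\SA^{\neq}$, this property is undecidable~\cite[Theorem~8]{LTV}. The elimination of nonequalities shows that relations of arity at least three are essential for that result.

\begin{theorem}
  Over schemas of maximal arity at most two, given as part of the input, satisfiability is NEXPTIME-complete for $\SA^{\neq}$, and for $\SA_t$ with any fixed $t\geq2$.
\end{theorem}
\begin{proof}
  Semijoin conditions have at most four variables, so an $\SA^{\neq}$ expression can be brought into $\SA_5$ in polynomial time, if subexpressions are shared. For fixed $t$, Corollary~\ref{cor:basic} replaces each operator by a basic expression of bounded size. Introduce a predicate for every subexpression of the result, representing the nullary ones by unary predicates with a constant truth value. All arities are at most two. Hence each basic operator can be described by a sentence of $\mathrm C^2$, two-variable logic with counting quantifiers. For example, $X=\gamma^p(Y)$ becomes $\forall x\,(X(x)\leftrightarrow\exists^{\geq p}y\,Y(x,y))$. Add a sentence saying that the predicate of the whole expression is nonempty. The conjunction has a finite model if and only if the expression is satisfiable. Finite satisfiability of $\mathrm C^2$ is in NEXPTIME~\cite{PH05}.

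  For hardness we use a construction of Tobies~\cite{Tob00}. It is NEXPTIME-hard to decide whether a domino system tiles the $2^n\times2^n$ torus with $n$ prescribed initial tiles~\cite{BGG97,Tob00}. Take a nonempty unary relation of points, and $2n$ unary relations that give each point two coordinates in binary. A GF sentence of polynomial size says that each point has an $H$-successor and a $V$-successor among the points, and that $H$ and $V$ add $(1,0)$ and $(0,1)$, respectively, to the coordinates modulo $2^n$. In $\GF_2$ we add that $H$ and $V$ are injective, and that at most one point has coordinates $(0,0)$.

  Then all pairs of coordinates occur. Two points with the same coordinates reach the point $(0,0)$ by the same sequence of $H$- and $V$-steps, so they are equal by injectivity. The points therefore form the torus, and the tiling conditions can be stated in GF\@. The counting quantifiers in this sentence are not nested, so the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:ordinary} turn it into an $\SA^{\neq1}$ expression of polynomial length. Such an expression belongs to all the algebras in question.
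\end{proof}

With ternary relations, already $\SA^{\neq1}$ is undecidable, by the grid argument that Gr\"adel~\cite{Gra99} used for GF with functionality. We recall it in a form suited to finite databases. Declare $H$, $V$ and $W$ functional. With two ternary guards, say that each point $x$ starts an $HV$-path and a $VH$-path of points, both ending in a $W$-successor of $x$. Then $H$ and $V$ are commuting maps on the points. On a finite set their powers are eventually periodic. So, after adding the tiling conditions, there is a finite model with at least one point exactly if the domino system tiles some torus, which is undecidable~\cite{BGG97}.

\section{An Ehrenfeucht-Fra\"{\i}ss\'e game for bounded weight}

In this section, we characterize the discerning power of $\SA_t$. The semijoin game of~\cite{LTV} makes the duplicator respect all nonequalities between two successive tuples, however far apart they lie. The game below only ever inspects one guarded tuple on each side. Its counting move is borrowed from graded bisimulation~\cite{dR00}; see~\cite{SS} for a guarded game with unbounded counting.

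\begin{definition}[$t$-counting game]
  Let $A$ and $B$ be databases with a common schema. A \emph{configuration} $(A,\bar a;B,\bar b)$ consists of two tuples of the same length $k$. It is \emph{legal} if $\bar a\in T_A$ and $\bar b\in T_B$, the two tuples satisfy the same equalities between their entries, and $\bar a\in A(R)\Leftrightarrow\bar b\in B(R)$ for all $k$-ary $R$. In each round, the spoiler makes one of two moves.
  \begin{enumerate}
  \item \emph{Rearrangement.} He chooses positions $i_1,\ldots,i_m$, possibly none and possibly with repetitions, such that $(a_{i_1},\ldots,a_{i_m})\in T_A$ or $(b_{i_1},\ldots,b_{i_m})\in T_B$. These two tuples form the next configuration.
  \item \emph{Extension.} He chooses a database, say $A$, and distinct values $u_1,\ldots,u_p$ with $1\leq p\leq t$ and all $(\bar a,u_i)\in T_A$. The duplicator answers with distinct values $v_1,\ldots,v_p$. The spoiler chooses $i$, and play continues from $(\bar a,u_i)$ and $(\bar b,v_i)$.
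  \end{enumerate}
  The duplicator \emph{wins} if she has a strategy that keeps all configurations legal forever, the initial one included.
\end{definition}

\begin{theorem}\label{thm:game}
  Let $\bar a\in T_A$ and $\bar b\in T_B$ have length $k$. The duplicator wins the $t$-counting game from $(A,\bar a;B,\bar b)$ if and only if $\bar a\in E(A)\Leftrightarrow\bar b\in E(B)$ for all $k$-ary $\SA_t$ expressions $E$.
\end{theorem}
\begin{proof}
  For `only if', we may assume by Corollary~\ref{cor:basic} that $E$ is $t$-basic. We use induction on $E$, for all winning configurations simultaneously. Legality covers relation names and selections. Union and difference are immediate. Permutations and tests are covered by a rearrangement, which is available because results of expressions are guarded. Finally, if $\bar a\in\gamma^p(E_1)(A)$, let the spoiler play $p$ witnesses. By induction, a winning answer consists of $p$ witnesses for $\bar b\in\gamma^p(E_1)(B)$. The converse is symmetric.

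  For `if', call two guarded tuples of equal length, each taken from $A$ or from $B$, \emph{equivalent} if they belong to the same $\SA_t$ expressions in their respective databases. Equivalent tuples from $A$ and $B$ form a legal configuration, as the relation names and the selections on $\All_k$ show. So it suffices to maintain equivalence. After a rearrangement, the test of $\All_k$ against $\All_m$ shows that both new tuples are guarded, and the tests against other expressions show that they are equivalent.

  Consider an extension move, say in $A$. The tuple spaces are finite, so each equivalence class of $(k+1)$-tuples is defined in both databases by a single expression $E$. To obtain it, intersect $\All_{k+1}$ with finitely many separating expressions or their complements in $\All_{k+1}$. Suppose that $p'\geq1$ of the spoiler's values extend $\bar a$ into this class. Then $\bar a\in\gamma^{p'}(E)(A)$, and hence $\bar b\in\gamma^{p'}(E)(B)$. The duplicator answers these values with $p'$ witnesses of the latter fact. Her answers for different classes are distinct, because the classes are disjoint.
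\end{proof}

By~\cite[Theorem~11]{LTV}, the duplicator wins the semijoin game over equality exactly when no expression with ordinary semijoins separates the two initial tuples. With Corollary~\ref{cor:ordinary}, we obtain:

\begin{corollary}\label{cor:game}
  Over a schema of maximal arity $s$, the duplicator wins the semijoin game over equality from each of its configurations from which she wins the $(s^2+1)$-counting game.
\end{corollary}

\section{Queries inexpressible with a smaller threshold}

We now use the game to show that weight measures the cost of a semijoin correctly: in the worst case, every partner and every nonequality has to be paid for.

\begin{theorem}\label{thm:lower}
  Let $s,p\geq1$ and $0\leq q\leq s^2$, and suppose that $r:=p+q-1\geq1$. Over the schema with two $s$-ary relations $R$ and $S$, there is a conjunction $\theta$ of $q$ nonequalities such that nonemptiness of $R\ltimes^{\geq p}_\theta S$ is expressible neither in $\SA_r$ nor in $\GF_r$.
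\end{theorem}
\begin{proof}
  Let $A$ have the integers modulo $r$ as its values, with
  \begin{align*}
    A(R)&:=\{(c,\,c+1,\,\ldots,\,c+s-1)\mid c\in\mathbb Z_r\},\\
    A(S)&:=\{(c,\,c-s,\,\ldots,\,c-(s-1)s)\mid c\in\mathbb Z_r\}.
  \end{align*}
  Let $B$ consist of two disjoint copies of $A$. For $i,j\in[s]$, the numbers $e(i,j):=(i-1)+s(j-1)$ run through $0,\ldots,s^2-1$ once each. Let $\theta$ be the conjunction of the literals $x_i\neq y_j$ with $e(i,j)<q$.

  In $A$, the $R$-tuple starting with $c$ and the $S$-tuple starting with $c'$ violate $x_i\neq y_j$ exactly if $c'-c\equiv e(i,j)\pmod r$. As $q\leq r$, each $R$-tuple has exactly $r-q=p-1$ partners. In $B$, it has $r$ more partners in the other copy. So the semijoin is empty on $A$ and nonempty on $B$.

  The duplicator wins the $r$-counting game from the empty tuples. She maintains that some isomorphism from $A$ onto one of the copies in $B$ maps $\bar a$ to $\bar b$. This implies legality and is preserved by rearrangements. If the tuples are nonempty, every guarded extension of $\bar b$ lies in the same copy as $\bar b$, and the isomorphism supplies her answers. If they are empty, she answers with arbitrary distinct values of the other database. This is possible because both databases have at least $r$ values. Since all translations of $\mathbb Z_r$ are automorphisms of $A$, any value of $A$ is mapped to any value of $B$ by an isomorphism of the required kind.

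  By Theorem~\ref{thm:game}, no nullary $\SA_r$ expression separates $A$ from $B$. By Theorem~\ref{thm:main}, no $\GF_r$ sentence does.
\end{proof}

\begin{corollary}
  Over the schema with two $s$-ary relations, the inclusions
  \[
    \SA^{\neq0}\subsetneq\SA^{\neq1}\subsetneq\cdots\subsetneq\SA^{\neq s^2}
  \]
  are strict in expressive power. Moreover, $s^2+1$ is the least $t$ for which $\SA^{\neq}$ translates into $\GF_t$, and it cannot be lowered in Corollary~\ref{cor:game}.
\end{corollary}
\begin{proof}
  Take $p=1$ in Theorem~\ref{thm:lower}. For $1\leq q\leq s^2$, we get an $\SA^{\neq q}$ query that lies outside $\SA_q$, and hence outside $\SA^{\neq(q-1)}$. For $q=s^2$, it lies outside $\GF_{s^2}$, and it separates two databases on which the duplicator wins the $s^2$-counting game.
\end{proof}

\section{Impact of order and other predicates}
\label{sec:order}

In this section, we admit a finite vocabulary $\Omega$ of built-in predicates on $\U$, including equality. Let $\SA(\Omega)$ be the algebra with ordinary semijoins in which selection and semijoin conditions are arbitrary quantifier-free formulas over $\Omega$. Let $\GF_t(\Omega)$ extend $\GF_t$ by atoms over $\Omega$, which may not serve as guards.

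The \emph{color} of a value $v$ is the set of predicates $P\in\Omega$ for which $P(v,\ldots,v)$ holds. We call $\Omega$ \emph{monadic} if the truth of each of its atoms depends only on the colors of the arguments and the equalities between them. An example is equality together with unary predicates, such as comparisons with constants. These are exactly the vocabularies to which the translation extends.

\begin{theorem}
  For finite $\Omega$, the following are equivalent.
  \begin{enumerate}
  \item $\Omega$ is monadic.
  \item Over every schema, $\SA(\Omega)$ translates into $\GF_{s^2+1}(\Omega)$.
  \item Over every schema, each $\SA(\Omega)$ expression translates into $\GF_t(\Omega)$ for some $t$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Assume~1. Each semijoin condition is then a finite disjunction of conjunctions of color tests, equalities and nonequalities. Distribute the semijoin over the disjuncts, and move the color tests and the literals that concern one operand into selections. The remaining semijoins are conjunctive, of weight at most $s^2+1$. Proposition~\ref{prop:elim} applies to arbitrary operands, and the translation of basic expressions simply copies selection conditions. This proves~2, which implies~3.

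  Assume~3. We show by induction on the length that the atomic $\Omega$-type of a tuple of distinct values is determined by their colors; this gives~1. For length one, it is the definition of color. Let $(\bar a,b)$ and $(\bar a',b')$ be two longer tuples of distinct values with the same sequence of colors. By induction, $\bar a$ and $\bar a'$ have the same atomic type, and so have $b$ and $b'$. Define databases by $A(R)=\{\bar a\}$, $A(S)=\{b\}$ and $B(R)=\{\bar a'\}$, $B(S)=\{b'\}$.

  The map $(\bar a,b)\mapsto(\bar a',b')$ is an isomorphism of databases, and it preserves the truth values of $\Omega$-atoms within each database tuple. An assignment that satisfies a guard lies within one such tuple. By induction on formulas, the map therefore preserves every $\GF_t(\Omega)$ formula under assignments within one tuple. In particular, $A$ and $B$ satisfy the same sentences. By~3, they agree on the nonemptiness of $R\ltimes_\theta S$ for every atom $\theta$ over $\Omega$. So $(\bar a,b)$ and $(\bar a',b')$ have the same atomic type.
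\end{proof}

A finite vocabulary that contains a total order is not monadic: two distinct values have the same color, and exchanging them changes the truth of $x<y$. So no counting threshold suffices for the semijoin algebra with order, as long as the order is not a guard.

\end{document}
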